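\documentclass[10pt,letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{remrk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\h}{\bm{h}}
\newcommand{\hu}{\underline{\bm{h}}}
\newcommand{\A}{\bm{A}}
\newcommand{\G}{\bm{G}}
\newcommand{\Ab}{\overline{\bm{A}}}
\newcommand{\yb}{\overline{\bm{y}}}

\title{A Coordinate--Free Convergence Proof for Distributed Hard Thresholding Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the convergence theorem of Chouvardas,
Mileounis, Kalouptsidis and Theodoridis for the Distributed Hard Thresholding
Pursuit (DiHaT) algorithm, with the same restricted isometry condition,
$\delta_{3s}<1/3$, and the same rate. The key observation is that the estimates
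which a node combines are already sparse. Combining and pruning, taken as one
operation, then at most double the mean squared error. This makes the
support--set analysis behind the existing proofs unnecessary, and what remains
is to expand three squares. The argument also covers noisy data and general
unions of subspaces.
\end{abstract}

\begin{IEEEkeywords}
Distributed learning, compressed sensing, hard thresholding, restricted
isometry property.
\end{IEEEkeywords}

\section{Introduction}
Sparse models arise throughout signal processing, and the measurements from
which they are learned are often spread over a network with no fusion center.
Both convex methods, \textit{e.g.,} \cite{MaBaGi10}, and greedy methods,
\textit{e.g.,} \cite{PaElKe14,CMKT15,Zaki19,MuCh22}, have been adapted to this
setting. The DiHaT algorithm of Chouvardas \textit{et al.} \cite{CMKT15} is of
the second kind. Every node performs one iteration of Foucart's Hard
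Thresholding Pursuit (HTP) \cite{Fouc11}, averages the result with those of its
neighbors, and prunes the average. According to \cite[Theorem 1]{CMKT15}, the
network error contracts by the factor
$\sqrt{8\delta_{3s}^2/(1-\delta_{2s}^2)}$ when $\delta_{3s}<1/3$.

The proof in \cite{CMKT15} imports the analysis of HTP. That analysis splits
the true and the selected support sets into common, missed and wrongly chosen
indices, compares the proxy on the last two sets, and recombines them over the
symmetric difference. It then splits the Least--Squares error on and off the
selected set. Two further estimates are added for the network: averaging does
not increase the error, and pruning at most doubles it \cite{NeedTro09}. Zaki
\textit{et al.} \cite{Zaki19} follow the same route, and reach the same factor,
for noisy data when only estimates are exchanged. One could instead use the
sharp thresholding bound of \cite{ShLi18,ZhLu23}, but this too rests on a
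partition of the supports.

For Iterative Hard Thresholding, Foucart \cite{Fouc12} gave a one--line
argument that needs no partition. It is weaker than the HTP estimate by a
factor $\sqrt2$, so inserting it in the proof above gives only the condition
$\delta_{3s}<1/\sqrt{17}$. We show that exactly this factor is recovered when
the two network estimates are replaced by a single one. The pruned average is
compared with the neighbors' estimates, rather than with the unknown vector,
and the bias--variance identity does the rest. Thus the support--set analysis
disappears, two other steps become one, and the constant is unchanged. The only
property of thresholding that we need is that it returns a nearest sparse
vector.

Section II recalls the model and the algorithm. Section III states the results
and discusses their ingredients, and Section IV concludes. The complete proof
of the theorem is Appendix A, and Appendix B adds noise. The online algorithm
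of \cite{CMKT15} is not considered here.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm. A vector is
$s$--sparse if at most $s$ of its entries are non--zero. The set
$\supp_s(\bm u)$ indexes $s$ entries of $\bm u$ of largest magnitude, with ties
broken arbitrarily, and $H_s(\bm u)$ keeps these entries and zeroes the others.
Thus $H_s(\bm u)$ is a nearest $s$--sparse vector to $\bm u$.

\section{Problem Formulation}
Node $k\in\N=\{1,\ldots,N\}$ holds an $l\times m$ matrix $\A_k$ and observes
\[
\bm y_k=\A_k\h_*+\bm\eta_k,
\]
where $\h_*\in\R^m$ is $s$--sparse and $\bm\eta_k$ is noise. It weighs the data
of node $r$ by $a_{r,k}\ge0$ and the estimate of node $r$ by $b_{r,k}\ge0$.
These weights vanish unless $r$ is in the neighborhood of $k$.

\subsection{The DiHaT Algorithm}
Starting from $\h_{k,0}=\bm0$, $\yb_{k,0}=\bm y_k$ and $\Ab_{k,0}=\A_k$, each
node carries out the following steps for $n=1,2,\ldots$
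\begin{enumerate}
\item Set $\yb_{k,n}=\sum_r a_{r,k}\,\yb_{r,n-1}$.
\item Set $\Ab_{k,n}=\sum_r a_{r,k}\,\Ab_{r,n-1}$.
\item Select $\So_{k,n}=\supp_s(\bm u_{k,n})$, where the proxy is
\[
\bm u_{k,n}=\h_{k,n-1}+\Ab_{k,n}^T(\yb_{k,n}-\Ab_{k,n}\h_{k,n-1}).
\]
\item Let $\hat{\h}_{k,n}$ minimize $\|\yb_{k,n}-\Ab_{k,n}\h\|$ among the
vectors $\h$ supported in $\So_{k,n}$.
\item Combine: $\tilde{\h}_{k,n}=\sum_r b_{r,k}\,\hat{\h}_{r,n}$.
\item Prune: $\h_{k,n}=H_s(\tilde{\h}_{k,n})$.
\end{enumerate}
The vector $\hu_n\in\R^{Nm}$ stacks $\h_{1,n},\ldots,\h_{N,n}$, and $\hu_*$
stacks $N$ copies of $\h_*$.

\subsection{Restricted Isometry Constants}
For a matrix $\A$, let $\delta_t(\A)$ be the least $\delta\ge0$ such that
\begin{equation}
|\bm v^T(\bm I-\A^T\A)\bm v|\le\delta\|\bm v\|^2
\label{ric}
\end{equation}
for all $t$--sparse $\bm v$. It is non--decreasing in $t$. It is also
continuous in $\A$, since $|\delta_t(\A)-\delta_t(\bm B)|$ is at most the
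operator norm of $\A^T\A-\bm B^T\bm B$. Define
\[
\rho(\A)=\sqrt{\frac{8\,\delta_{3s}(\A)^2}{1-\delta_{2s}(\A)^2}}.
\]
If $\delta_{3s}<1/3$, then $8\delta_{3s}^2+\delta_{2s}^2\le9\delta_{3s}^2<1$,
so $\rho(\A)<1$.

\section{Convergence Analysis}
\subsection{The Contraction Theorem}
We first list the hypotheses of \cite{CMKT15}.

\begin{ass}
For both $\bm W=[a_{r,k}]$ and $\bm W=[b_{r,k}]$:
\begin{enumerate}
\item every row and every column of $\bm W$ sums to one;
\item the spectral radius of $\bm W-\bm J$ is less than one, where
$\bm J=\bm1\bm1^T/N$.
\end{enumerate}
\end{ass}

\noindent\textbf{Fact \cite{XiBo04}:} Under Assumption 1 we have
$\bm W^n-\bm J=(\bm W-\bm J)^n\to\bm0$. Hence, for every $k$,
\[
\Ab_{k,n}\to\Ab:=\frac1N\sum_r\A_r,\qquad
\yb_{k,n}\to\frac1N\sum_r\bm y_r .
\]
In particular, $\delta_{3s}(\Ab)<1/3$ implies $\delta_{3s}(\Ab_{k,n})<1/3$ for
all $k$ and all large $n$.

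\begin{ass}
There is an $n_0\ge1$ from which on the noise has averaged out, that is,
$\yb_{k,n}=\Ab_{k,n}\h_*$ for all $k$ and all $n\ge n_0$.
\end{ass}

In \cite{CMKT15} this assumption is written as an approximation, motivated by
the law of large numbers, and is used as an equality in the proof. A pure
contraction does require an idealization of this kind, since the arbitrarily
small noise $\bm\eta_k=\epsilon\A_k\h_*$ produces exact data for
$(1+\epsilon)\h_*$. Theorem 2 gives the result without it.

\begin{theorem}[Chouvardas \textit{et al.} \cite{CMKT15}]
Let Assumptions 1 and 2 hold, and let $\delta_{3s}(\Ab)<1/3$. Take $n_0$ large
enough that $\delta_{3s}(\Ab_{k,n})<1/3$ for all $k$ and all $n\ge n_0$. Then,
for $n\ge n_0$,
\begin{equation}
\|\hu_n-\hu_*\|\le\rho_n\|\hu_{n-1}-\hu_*\|,
\label{main}
\end{equation}
where $\rho_n=\max_{k\in\N}\rho(\Ab_{k,n})<1$ and $\rho_n\to\rho(\Ab)<1$.
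\end{theorem}

See Appendix A for the proof. At consensus, $\Ab_{k,n}=\Ab$, the requirement on
$n_0$ is automatic and $\rho_n=\rho(\Ab)$, which is the form stated in
\cite{CMKT15}. The form with node--dependent constants is the one reached at
the end of the proof there.

\begin{remrk}
Appendix A has three steps, and the first two are known. Step 1 is Foucart's
argument \cite{Fouc12}. The inequality of Step 2 is implicit in \cite{Fouc11}
and appears in \cite{Zhao20}; see also \cite[Lemma 5]{MeZh26}. We derive it
without splitting the error. Step 3 rests on the bias--variance identity, which
produces similar factors of two in $k$--means seeding \cite{ArVa07} and for
projected averages in consensus on manifolds \cite{Chen21}. To our knowledge,
what is new is its use for the combination and pruning steps, together with the
resulting removal of the support--set analysis.
\end{remrk}

\begin{remrk}
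The factor saved in Step 3 can instead be used to improve the theorem. By
\cite[Theorem 3.5]{Fouc11}, if $\delta_{3s}<1/\sqrt3$, one noiseless HTP
iteration from an $s$--sparse vector multiplies the squared error by at most
$2\delta_{3s}^2/(1-\delta_{2s}^2)$. Using this in place of Steps 1 and 2 gives
\eqref{main} with $\rho_n/\sqrt2$. The DiHaT therefore contracts already for
$\delta_{3s}<1/\sqrt5\approx0.447$.
\end{remrk}

\subsection{Error Bound in the Presence of Noise}
Let $\bm\nu_{k,n}=\yb_{k,n}-\Ab_{k,n}\h_*$, let $\underline{\bm\nu}_n$ stack
these vectors, and let $\overline{\bm\eta}=\frac1N\sum_r\bm\eta_r$. The same
three steps give the following bound, which is of the type obtained in
\cite{Fouc11,Zaki19}.

\begin{theorem}
Let Assumption 1 hold, let $\delta_{3s}(\Ab)<1/3$, and let the noise be
arbitrary. Then, for all large $n$,
\begin{equation}
\|\hu_n-\hu_*\|\le\rho_n\|\hu_{n-1}-\hu_*\|+6\|\underline{\bm\nu}_n\|,
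\label{noisy}
\end{equation}
and consequently
\begin{equation}
\limsup_{n\to\infty}\frac{\|\hu_n-\hu_*\|}{\sqrt N}
\le\frac{6\|\overline{\bm\eta}\|}{1-\rho(\Ab)}.
\label{floor}
\end{equation}
\end{theorem}

See Appendix B for the proof. For independent zero--mean noise vectors with
$\mathbb E\|\bm\eta_k\|^2\le\sigma^2$, we have
$\mathbb E\|\overline{\bm\eta}\|^2\le\sigma^2/N$. So \eqref{floor} makes
precise the sense in which noise is negligible in a large network.

\subsection{Unions of Subspaces}
Replace the $s$--sparse vectors by any closed union $\Sigma$ of linear
subspaces, as in \cite{Blum09}; the matrices of rank at most $s$ are an
example. Let $H_s$ return a nearest point of $\Sigma$, and perform the
Least--Squares step over one of the subspaces that contain $H_s(\bm u_{k,n})$.
Define $\delta_{js}$ by imposing \eqref{ric} on all sums of $j$ of the
subspaces. Both proofs then apply unchanged, with sums of subspaces in place of
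unions of supports.

\begin{remrk}
In this generality the HTP estimate quoted in Remark 2 is false, and the
constant $8$ in the one--step bound cannot be lowered. Fix $0<\delta<1/3$ and
$\delta<\beta<\alpha<2\delta$. Let $\Sigma\subset\R^3$ consist of the lines
spanned by $(\bm p,L)$, where $\bm p$ ranges over
\[
(0,0),\ (1,0),\ (0,1),\ (\alpha,0),\ (0,\alpha),\ (\beta,\beta).
\]
Take $\h_*=(0,0,L)$ and two equally weighted noiseless nodes with matrix
$\sqrt{1-\delta}\,\bm I$, holding the estimates $(1,0,L)$ and $(0,1,L)$. As
$L\to\infty$, the projection of $(\bm q,L)$ on the line of $\bm p$ is
$(\bm p,L)+o(1)$, so nearest lines can be read off in the plane. The proxies
lie at $(\delta,0)$ and $(0,\delta)$, and they select $(\alpha,0)$ and
$(0,\alpha)$. The average $(\alpha/2,\alpha/2)$ is then pruned to
$(\beta,\beta)$. In the limit, the local step multiplies the error by $\alpha$
and the full iteration multiplies it by $\sqrt2\beta$. These factors can be
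arbitrarily close to $2\delta$ and $\sqrt8\delta$.
\end{remrk}

\section{Conclusions}
Treating combination and pruning as one operation saves a factor of two in the
squared error. With this saving, the convergence theorem for the DiHaT follows
at full strength from the nearest--point property of thresholding and the
orthogonality of the Least--Squares residual. We do not know the best
restricted isometry threshold for the DiHaT on sparse vectors.

\appendices
\section{Proof of Theorem 1}
The assertions about $\rho_n$ follow from Section II-B and the Fact, so it
remains to prove \eqref{main}. Fix $n\ge n_0$ and a node $k$. Write
$\A=\Ab_{k,n}$, $\G=\bm I-\A^T\A$ and $\delta_t=\delta_t(\A)$. If $\bm p$ and
$\bm q$ are supported in a common set of at most $t$ indices, then
\begin{equation}
|\bm p^T\G\bm q|\le\delta_t\|\bm p\|\|\bm q\|.
\label{polar}
\end{equation}
This is the usual polarization of \eqref{ric}: for unit vectors,
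\[
4\bm p^T\G\bm q=(\bm p+\bm q)^T\G(\bm p+\bm q)-(\bm p-\bm q)^T\G(\bm p-\bm q)
\]
has modulus at most
$\delta_t(\|\bm p+\bm q\|^2+\|\bm p-\bm q\|^2)=4\delta_t$.

Let $\bm z=H_s(\bm u_{k,n})$, and denote the successive errors by
\[
\bm e=\h_{k,n-1}-\h_*,\quad \bm f=\bm z-\h_*,\quad
\bm d=\hat{\h}_{k,n}-\h_* .
\]

\textbf{Step 1: Selection.} By Assumption 2, the proxy equals $\h_*+\G\bm e$.
It is at least as close to $\bm z$ as to the $s$--sparse vector $\h_*$, that
is, $\|\bm f-\G\bm e\|^2\le\|\G\bm e\|^2$. Since $\bm z$, $\h_{k,n-1}$ and
$\h_*$ occupy at most $3s$ indices, expanding the square gives
\begin{equation}
\|\bm f\|^2\le2\bm f^T\G\bm e\le2\delta_{3s}\|\bm f\|\|\bm e\|.
\label{one}
\end{equation}
Hence $\|\bm f\|\le2\delta_{3s}\|\bm e\|$.

\textbf{Step 2: Least Squares.} The vector
$\bm w=\bm f-\bm d=\bm z-\hat{\h}_{k,n}$ is supported in $\So_{k,n}$. So
$\A\bm w$ is orthogonal to the residual $-\A\bm d$, which means
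$\bm d^T\bm w=\bm d^T\G\bm w$. Since $\bm d$ and $\bm w$ occupy at most $2s$
indices,
\begin{align}
\|\bm f\|^2=\|\bm d+\bm w\|^2
&\ge\|\bm d\|^2-2\delta_{2s}\|\bm d\|\|\bm w\|+\|\bm w\|^2\nonumber\\
&\ge(1-\delta_{2s}^2)\|\bm d\|^2 .
\label{two}
\end{align}
Steps 1 and 2 together give $2\|\bm d\|^2\le\rho_n^2\|\bm e\|^2$ at every node.

\textbf{Step 3: Combination and Pruning.} Omit the index $n$. Every
$\hat{\h}_r$ is $s$--sparse, so
$\|\h_k-\tilde{\h}_k\|\le\|\hat{\h}_r-\tilde{\h}_k\|$ for every $r$. Therefore
\begin{align}
\|\h_k-\h_*\|^2
&\le2\|\h_k-\tilde{\h}_k\|^2+2\|\tilde{\h}_k-\h_*\|^2\nonumber\\
&\le2\sum_r b_{r,k}\big(\|\hat{\h}_r-\tilde{\h}_k\|^2
   +\|\tilde{\h}_k-\h_*\|^2\big)\nonumber\\
&=2\sum_r b_{r,k}\|\hat{\h}_r-\h_*\|^2 ,
\label{three}
\end{align}
where the cross terms in the last line vanish because
$\sum_r b_{r,k}(\hat{\h}_r-\tilde{\h}_k)=\bm0$. Summing over $k$ and using
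$\sum_k b_{r,k}=1$, we obtain
\[
\|\hu_n-\hu_*\|^2\le\sum_r2\|\hat{\h}_{r,n}-\h_*\|^2
\le\rho_n^2\|\hu_{n-1}-\hu_*\|^2 ,
\]
which is \eqref{main}. \hfill$\blacksquare$

\section{Proof of Theorem 2}
Take $n$ so large that $\delta_{3s}(\Ab_{k,n})<1/3$ for all $k$, and keep the
notation of Appendix A. Put $\bm\nu=\bm\nu_{k,n}$, $\delta=\delta_{2s}$ and
$\varepsilon=\sqrt{1+\delta}\,\|\bm\nu\|$. Then
$|\bm\nu^T\A\bm v|\le\varepsilon\|\bm v\|$ for every $2s$--sparse $\bm v$.

The proxy now equals $\h_*+\G\bm e+\A^T\bm\nu$, so the argument of
\eqref{one} gives $\|\bm f\|\le2\delta_{3s}\|\bm e\|+2\varepsilon$. The
residual is now $\bm\nu-\A\bm d$, so
$\bm d^T\bm w=\bm d^T\G\bm w+\bm\nu^T\A\bm w$, and \eqref{two} becomes
\begin{align*}
\|\bm f\|^2&\ge\|\bm d\|^2-(\delta\|\bm d\|+\varepsilon)^2\\
&=(1-\delta^2)\Big(\|\bm d\|-\frac{\varepsilon}{1-\delta}\Big)
\Big(\|\bm d\|+\frac{\varepsilon}{1+\delta}\Big).
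\end{align*}
The last factor is at least as large as the middle one. Whatever the sign of
the middle factor, it follows that
$\|\bm d\|\le\|\bm f\|/\sqrt{1-\delta^2}+\varepsilon/(1-\delta)$. Since
$\delta<1/3$,
\[
\sqrt2\,\|\bm d\|\le\rho_n\|\bm e\|+\Big(3+\frac3{\sqrt2}\Big)\varepsilon
\le\rho_n\|\bm e\|+6\|\bm\nu\| .
\]
Inequality \eqref{three} does not involve the data. Summing it over $k$ and
applying the triangle inequality in $\R^N$ yields \eqref{noisy}.

Finally, the Fact gives $\rho_n\to\rho(\Ab)$ and
$\|\underline{\bm\nu}_n\|\to\sqrt N\|\overline{\bm\eta}\|$. For any
$\rho'\in(\rho(\Ab),1)$ and $c>\sqrt N\|\overline{\bm\eta}\|$, iterating
\eqref{noisy} from a sufficiently late index shows that
$\limsup_n\|\hu_n-\hu_*\|\le6c/(1-\rho')$. Letting $\rho'$ and $c$ decrease to
their lower bounds proves \eqref{floor}. \hfill$\blacksquare$

\end{document}
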